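# Experimentation, Power Laws, and Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents learn by random search and imitation, how large are their fluctuations, and which equilibrium do they play? We study the rules of Gale and Rosenthal in smooth, strongly concave games with any number of players and vector actions. Payoffs receive small shocks with full support and finite moments of all orders. Each regular interior equilibrium has an *index*, determined by the second derivatives of payoffs. If the equilibrium is attracting and its index is finite, deviations from it obey a power law whose exponent is the index, even when the shocks are Gaussian. Without imitators, the index is finite unless, to second order, the equilibrium maximizes a weighted potential. If the game is regular and connected by better-reply paths, and the largest index is positive and finite, long-run play concentrates on the equilibria with that index, whatever their basins of attraction. The same number determines the rate at which volatility vanishes with the shocks.

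## 1 Introduction

Gale and Rosenthal (1999), hereafter GR, study a society in which one agent searches at random for better actions and the others copy him. Their game is one-dimensional and quadratic. With strong strategic substitutes, play leaves every small neighborhood of the equilibrium, yet it is found near the equilibrium with probability approaching one.

GR are motivated by a changing environment, so they also add payoff shocks of size \(\varepsilon\). They show that the invariant distribution collapses to the equilibrium as \(\varepsilon\to0\), but leave open how much volatility there is and how it depends on the parameters. Since their game has one symmetric equilibrium, they do not meet the question for which stochastic stability was devised: which of several equilibria will be played?

We show that one number answers both questions in a large class of games. To each regular equilibrium \(z\) we attach an index \(\beta(z)\in[0,\infty]\). The terms used below are defined in Sections 2 and 4.

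- First, without imitators, \(\beta(z)=\infty\) if and only if the quadratic approximation to the game has a weighted potential with a strict maximum at \(z\) (Theorem 1). With three or more players this is a knife-edge condition.

- Second, if \(z\) is attracting and \(\beta(z)<\infty\), then, conditional on play being near \(z\), a deviation larger than \(r\) has probability about \((\varepsilon/r)^{\beta(z)}\). More precisely, upper and lower bounds hold with exponents arbitrarily close to \(\beta(z)\) (Theorem 2).

- Third, suppose that the game is regular and connected by better-reply paths, and that \(\beta^*=\max_z\beta(z)\) is finite. Then the long-run probability of being near \(z\) is
\[
\varepsilon^{\beta^*-\beta(z)+o(1)},
\]
whether or not \(z\) is attracting (Theorem 7). The mean squared distance from the equilibrium set is \(\varepsilon^{\min\{2,\beta^*\}+o(1)}\).

- Finally, these hypotheses hold for almost all smooth games with at least two players, no imitators, interior best replies, and actions of dimension at least three (Theorem 9).

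The explanation has two parts. A successful experiment can overshoot the best reply by as much as the old action fell short. Each success therefore multiplies the distance from equilibrium by a random factor. Unless something like a potential prevents it, a run of overshoots carries play from distance \(\varepsilon\) to distance one. The run needs only of order \(\log(1/\varepsilon)\) successes, so its probability is a power of \(\varepsilon\).

In addition, as GR emphasize, successes become rare near equilibrium. This slowdown adds the dimension of the action to the exponent. It can hold play near an equilibrium that the successful experiments tend to move away from.

Two lessons follow. Fat tails require neither fat-tailed shocks nor strong interactions: they arise with two players whose best replies slope in opposite directions, however slightly. And in a connected game, selection is local. The improbable part of a transition is getting out of a small neighborhood of the equilibrium, and crossing the rest of its basin costs only a constant factor. In an example in Section 5, the selected equilibrium has both the smaller basin and the lower potential.

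Section 2 defines the index, Section 3 studies one equilibrium, and Section 4 studies the whole game. Examples, limitations, and related work are discussed in Section 5. We close this section with the formal model.

There are \(n\ge1\) roles. Role \(i\) has a compact convex action set \(S_i\subset\mathbb R^d\) with nonempty interior, and \(S=\prod_iS_i\). The role has one experimenter, with action \(x_i\), and imitators with average action \(y_i\). The experimenter's payoff \(u_i(x,y)\) is \(C^2\) on a neighborhood of \(S\times S\), with negative definite Hessian in \(x_i\). There are *no imitators* if payoffs do not depend on \(y\). We then have an ordinary \(n\)-player game.

At date \(t\) the imitators move first:
\[
Y_t=\lambda X_{t-1}+(1-\lambda)Y_{t-1},\qquad 0<\lambda\le1 .
\]
A role \(i\) is then drawn uniformly. Its experimenter tests an action \(\xi\), uniform on the ball of radius \(a>0\) about \(X_{i,t-1}\). He adopts it if \(\xi\in S_i\) and
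\[
u_i(\xi,X_{-i,t-1},Y_t)-u_i(X_{t-1},Y_t)+\varepsilon\,\zeta_t\cdot(\xi-X_{i,t-1})>0 .
\]
Otherwise \(X_t=X_{t-1}\). The shocks \(\zeta_t\) are i.i.d., with full support in \(\mathbb R^d\) and finite moments of all orders. All draws are independent. By concavity, an experiment fails with probability at least \(1/2\).

The chain \((X_t,Y_t)\) is Feller on a compact space, so it has an invariant probability measure. We write \(\pi=\pi_\varepsilon\) for any such measure.

Apart from the compact action set and the full-support shocks, GR's perturbed model is the case \(n=d=1\), \(u=-(x-By)^2\).

## 2 The Index of an Equilibrium

### 2.1 The Tangent Chain

An *equilibrium* is a profile \(z\) such that \(z_i\) maximizes \(u_i(\cdot,z_{-i},z)\) for every \(i\). Let \(v_i(x)\) be \(\nabla_{x_i}u_i(x,y)\) evaluated at \(y=x\). At an interior equilibrium put
\[
H_i=-\nabla^2_{x_ix_i}u_i(z,z),\qquad |\xi|_i^2=\xi\cdot H_i\xi,
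\]
and define the block matrix \(B=(B_{ij})\) by
\[
Dv(z)=-\operatorname{diag}(H_i)(I-B).
\]
Thus \(B\) is the derivative of the best reply when the imitators have caught up.

We call \(z\) *regular* if it is interior, \(I-B\) is invertible, and the directed graph with an edge \(j\to i\) whenever \(i\ne j\) and \(B_{ij}\neq0\) is strongly connected. The last condition is vacuous for \(n=1\).

Fix a regular equilibrium and translate it to the origin. In the quadratic approximation to the game, the better replies of \(i\) form the ellipsoid
\[
\Gamma_i(x)=\{\xi:|\xi-(Bx)_i|_i<|x_i-(Bx)_i|_i\}.
\]
Let \(1/c_0\) be \(n\) times the volume of the search window. The success rate
\[
R(x)=c_0\sum_i\operatorname{vol}\Gamma_i(x)
\]
lies between two positive multiples of \(|x|^d\). The *tangent chain* \(\hat X_k\) records only the successes. Its transition operator on \(\mathbb R^{nd}\setminus\{0\}\) is
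\[
Pf(x)=\frac{c_0}{R(x)}\sum_i\int_{\Gamma_i(x)}f(\xi,x_{-i})\,d\xi .
\]
This chain is invariant under changes of scale.

We call the subspaces \(\{x_i=0\}\) *faces*. For \(p>-d\) let \(w_p(x)=\sum_i|x_i|^p\) and
\[
\Lambda(p)=\lim_{k\to\infty}\frac1k\log\sup_x\frac{P^kw_p(x)}{w_p(x)},
\]
where \(x\) ranges over the complement of the faces. The limit exists by submultiplicativity. For \(p>0\) it is simply the growth rate of the \(p\)th moment.

Clearly \(\Lambda(0)=0\). Up to constant factors, \(w_p\) is \((\max_i|x_i|)^p\) for \(p\ge0\) and \((\min_i|x_i|)^p\) for \(p\le0\). Hölder's inequality therefore shows that \(\Lambda\) is convex on each side of zero. It also shows that \(\Lambda\) cannot take negative values on both sides, since \(w_p^tw_{p'}^{1-t}\ge1\) when \(tp+(1-t)p'=0\). Hence \(\{\Lambda<0\}\) is either empty or an interval with one endpoint at zero.

Let \(\alpha\in[-d,\infty]\) be the other endpoint, with \(\alpha=0\) if the set is empty. If \(\alpha\ne0\), convexity gives \(\Lambda>0\) beyond \(\alpha\). The **index** of \(z\) is
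\[
\beta(z)=d+\alpha .
\]
We call \(z\) *attracting* if \(\alpha>0\), that is, if some positive moment of the tangent chain decays exponentially. The index does not depend on \(\lambda\), on \(a\), or on the law of the shocks.

### 2.2 When the Index Is Infinite

**Theorem 1** *Let \(z\) be regular, and suppose that \(B_{ii}=0\) for all \(i\), as is the case without imitators. Then \(\beta(z)=\infty\) if and only if there are weights \(\mu_i>0\) such that*
\[
Q=\operatorname{diag}(\mu_iH_i)(I-B)
\]
*is symmetric and positive definite.*

The condition says that \(-x\cdot Qx/2\) is a weighted potential for the quadratic approximation.

**Proof:** Suppose that the weights exist. A move by \(i\) to \(\xi\in\Gamma_i(x)\) changes \(x\cdot Qx\) by
\[
\mu_i\left(|\xi-(Bx)_i|_i^2-|x_i-(Bx)_i|_i^2\right)<0 .
\]
For \(p>0\) and \(V=(x\cdot Qx)^{p/2}\), continuity on the unit sphere gives \(PV\le(1-c)V\) with \(c>0\). So \(\Lambda(p)<0\) for every \(p>0\).

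Conversely, suppose that \(\beta(z)=\infty\). For a linear isometry \(O\) of \(|\cdot|_i\), let \(T_i(O)\) replace \(x_i\) by
\[
(Bx)_i+O\big(x_i-(Bx)_i\big).
\]
Since \(B_{ii}=0\), its inverse is \(T_i(O^{-1})\). The finite products of these linear maps therefore form a group \(\mathcal G\). Each generator either fixes \(x\) or moves \(x_i\) to the boundary of \(\Gamma_i(x)\). Hence, if \(T\) is a product of \(k\) generators, the chain started at \(x\) enters any neighborhood of \(Tx\) within \(k\) steps with positive probability.

*Step 1. No \(T\in\mathcal G\) has an eigenvalue of modulus greater than one.* Otherwise, split \(x=x_++x_-\) according to the eigenvalues of modulus greater than one and at most one. Let \(\mathcal C=\{|x_+|>|x_-|\}\). Some power of \(T\) maps every unit vector in \(\overline{\mathcal C}\) into \(\mathcal C\cap\{|x|>2\}\).

By lower semicontinuity and compactness, the chain reaches this open set from all those unit vectors with probability at least some \(c>0\). Iterating and using scale invariance,
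\[
\sum_kE|\hat X_k|^p\ge(c2^p)^j\quad\text{for every }j.
\]
For large \(p\) this contradicts \(\Lambda(p)<0\).

*Step 2. \(\mathcal G\) is bounded.* Let \(F\ne\{0\}\) be an invariant subspace. If \(x\in F\) and \(x_i\ne(Bx)_i\), the vectors \((T_i(O)-I)x\) span the \(i\)th coordinate block. Since \(I-B\) is invertible, \(F\) contains some block. If it contains block \(j\) and \(B_{ij}\ne0\), it contains block \(i\). Thus \(F=\mathbb R^{nd}\).

The algebra spanned by \(\mathcal G\) acts irreducibly, so it is simple. The kernel of its trace form is a proper ideal, and hence zero. Choose a basis \(T^1,T^2,\dots\) of the algebra from \(\mathcal G\). The numbers \(\operatorname{tr}(TT^j)\) are linear coordinates for \(T\), and by Step 1 they are bounded on \(\mathcal G\).

*Step 3. The potential.* A bounded group preserves an inner product \(\langle\cdot,\cdot\rangle\). On block \(i\) it is invariant under every \(O\), so it is given there by \(\mu_iH_i\) for some \(\mu_i>0\). The two eigenspaces of \(T_i(-I)\), namely block \(i\) and \(\{x:x_i=(Bx)_i\}\), are orthogonal. Hence
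\[
\langle\xi,x\rangle=\mu_i\,\xi\cdot H_i\big(x_i-(Bx)_i\big)
\]
for \(\xi\) in block \(i\). The matrix of the inner product is therefore \(Q\). ■

With scalar actions, symmetry of \(Q\) fails if \(B_{12}B_{21}<0\), or if \(B_{12}B_{23}B_{31}\neq B_{21}B_{32}B_{13}\). On the other hand, a strict inequality \(PV<V\) on the unit sphere survives small changes in \(B\). So regular equilibria are attracting when interactions are weak, or when \(B\) is close to that of a potential maximum. Attracting equilibria with a finite index are thus quite ordinary.

## 3 Fluctuations in the Small

Our next result needs no further assumptions about the game away from the equilibrium.

**Theorem 2** *Let \(z\) be regular and attracting, and let \(q<\beta(z)<q'\). For every sufficiently small \(\delta>0\) there is a constant \(C\) such that, for all small \(\varepsilon\) and all \(r\in[\varepsilon,\delta/C]\),*
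\[
\frac1C\Big(\frac\varepsilon r\Big)^{q'}\le
\pi\big(|x-z|\ge r\ \big|\ |x-z|<\delta\big)
\le C\Big(\frac\varepsilon r\Big)^{q}.
\]
*If \(\beta(z)=\infty\), the upper bound holds for every \(q\).*

The proof uses four lemmas, which are proved in the appendix. They apply to any regular equilibrium, attracting or not, because Section 4 needs them too.

Put \(z=0\). Constants are independent of \(\varepsilon\), \(\pi\), and the state, and \(\varepsilon\) is always small. For \(p>-d\), \(p\ne0\), write
\[
q=d+p,\qquad g(x)=|x|^p,\qquad \ell=|y-x|,\qquad \rho=|x|+\ell+\varepsilon .
\]
"Homogeneous" means positively homogeneous of degree \(p\). Let \(\Delta G\) be the expected one-period change in a function \(G\) of the state. All our estimates rest on the identity
\[
\int\Delta G\,d\pi=0\qquad\text{for bounded measurable }G. \tag{1}
\]

We first compare the true chain with the tangent chain. At a given state, let \(\kappa_i(\xi)\le c_0\) be the density of the event that \(i\) is drawn and adopts \(\xi\). Put
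\[
e=\sum_i\int(|\xi|^p+|x|^p)\,\big|\kappa_i(\xi)-c_0\mathbf 1_{\Gamma_i(x)}(\xi)\big|\,d\xi .
\]
For any measurable function \(f\) of \(x\) with \(|f|\le Cg\),
\[
|\Delta f-R\,(Pf-f)|\le C'e. \tag{2}
\]
The error \(e\) is not small while the imitators lag far behind. We offset it with the function
\[
\Theta=\ell^d|x|^p+\ell^q,
\]
which falls quickly at exactly those times.

**Lemma 3** *There are \(\lambda',\ell_0>0\) with the following properties.*

*(a) \(\Delta\Theta\le-\lambda'\Theta+C\rho^{q+d}\) wherever \(\Theta\) is finite.*

*(b) Given \(M,\eta>0\), for every sufficiently large \(\theta\) there are \(K,\delta>0\) such that*
\[
Me+\theta\Delta\Theta\le\eta|x|^q\qquad\text{if }K\varepsilon\le|x|\le\delta,\ \ \ell\le\ell_0 .
\]
*If \(p>0\), the left side is at most \(C\varepsilon^q\) when \(|x|<K\varepsilon\) and \(\ell\le\ell_0\).*

A *subsolution* is a measurable homogeneous function \(W\) that satisfies \(0\le W\le Cg\), is bounded away from zero on some ball, and has
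\[
PW\ge W+g\quad\text{wherever }W>0 .
\]
We allow \(W\) to vanish on part of the space, since the tangent chain need not be able to reach every direction.

**Lemma 4** *(a) If \(\Lambda(p)>0\), there is a subsolution of degree \(p\).*

*(b) If \(\alpha=0\), there are values of \(p\) of either sign, arbitrarily close to zero, that admit both a subsolution and a continuous homogeneous \(V\) with \(PV=V-g\).*

Let \(Z\) be the set of equilibria. A *better-reply path* is a finite sequence of profiles in which each step replaces one \(x_i\) by some \(\xi\in\operatorname{int}S_i\) with
\[
|\xi-x_i|<a,\qquad u_i(\xi,x_{-i},x)>u_i(x,x).
\]
The game is *connected* if \(Z\) has a neighborhood \(N\) such that, from every \(x\notin Z\), better-reply paths reach every nonempty open subset of \(N\).

**Lemma 5** *(a) For every \(K\) and every ball \(D\subset\mathbb R^{nd}\),*
\[
\pi(|x|<K\varepsilon)\le C\pi(x\in\varepsilon D,\ \ell\le\varepsilon).
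\]

*(b) There are a compact set \(D\) disjoint from the faces, and \(K,\delta>0\), such that*
\[
\pi(r\le|x|\le2r)\le C\pi(x\in rD,\ \ell\le r)\qquad\text{for }K\varepsilon\le r\le\delta .
\]

*(c) If the game is connected, then for every ball \(D\subset N\) and all \(\delta,h>0\),*
\[
\pi(\operatorname{dist}(x,Z)\ge\delta)\le C\pi(x\in D,\ \ell\le h).
\]

A subsolution forces probability to spread from one scale to another: outward if \(p>0\), and inward if \(p<0\).

**Lemma 6** *Suppose that there is a subsolution of degree \(p\). Then there are a ball \(D\) and constants \(K,L,C,\delta\) such that*
\[
r^q\,\pi(x\in rD,\ \ell\le r)\le Cs^q\,\pi(s/L\le|x|\le Ls)
\]
*for all \(r,s\in[K\varepsilon,\delta]\), provided that \(s\ge r\) if \(p>0\) and \(s\le r\) if \(p<0\).*

For \(p>0\), take \(r=K\varepsilon\) and apply Lemma 5(a). For every \(K_1\) we obtain
\[
\varepsilon^q\pi(|x|<K_1\varepsilon)\le Cs^q\pi(s/L\le|x|\le Ls),\qquad K\varepsilon\le s\le\delta . \tag{3}
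\]

**Proof of Theorem 2:** For the upper bound we may assume that \(0<p=q-d<\alpha\). Choose \(k\) with \(P^kg\le g/2\), and set \(V=\sum_{j<k}P^jg\). Then \(g\le V\le Cg\) and \(PV\le V-g/2\).

Let \(U=V+\theta\Theta\). By (2) and Lemma 3, we can choose \(\theta\), and then a small constant \(b>0\), so that
\[
\Delta U\le-c|x|^q+C\varepsilon^q\mathbf 1_{\{|x|<K\varepsilon\}}\qquad\text{on }\{U<b\}.
\]
Apply (1) to \(G=\min\{U,b\}\). Its drift is at most \(\Delta U\) on \(\{U<b\}\), and is nonpositive elsewhere. Therefore
\[
\int_{\{U<b\}}|x|^q\,d\pi\le C\varepsilon^q\pi(|x|<K\varepsilon).
\]
For small \(\delta\), the set \(\{U<b\}\) contains \(\{|x|<\delta,\ \ell<\delta\}\). From any state, a fixed number \(T\) of failures leaves \(x\) unchanged and makes \(\ell<\delta\). This has probability at least \(2^{-T}\). By invariance,
\[
\int_{\{|x|<\delta\}}|x|^q\,d\pi\le C\varepsilon^q\pi(|x|<K\varepsilon).
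\]
Markov's inequality gives the upper bound. It also gives \(\pi(|x|<\delta)\le C\pi(|x|<K\varepsilon)\).

For the lower bound, \(\Lambda(q'-d)>0\), so (3) holds with exponent \(q'\) by Lemma 4(a). Apply it with \(s\) equal to a sufficiently large constant times \(r\), and use the last inequality of the preceding paragraph. ■

## 4 Long-Run Behavior

### 4.1 Selection and Volatility

Call the game *regular* if every equilibrium is regular and distinct equilibria assign distinct actions to every role. The set \(Z\) is then finite. It is nonempty by Brouwer's theorem.

**Theorem 7** *Suppose that the game is regular and connected, and that \(\beta^*=\max_{z\in Z}\beta(z)<\infty\). Fix a sufficiently small \(\delta>0\). Then, as \(\varepsilon\to0\), for every \(z\in Z\) and \(0<\gamma\le1\),*
\[
\begin{aligned}
\pi(|x-z|<\delta)&=\varepsilon^{\beta^*-\beta(z)+o(1)},\\
\pi(\varepsilon^\gamma\le|x-z|<\delta)&=\varepsilon^{\beta^*-\gamma\beta(z)+o(1)},\\
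\pi(\operatorname{dist}(x,Z)\ge\delta)&=\varepsilon^{\beta^*+o(1)}.
\end{aligned}
\]

Write \(m=\pi(\operatorname{dist}(x,Z)\ge\delta)\). For small \(\delta\) this event contains a ball in \(N\). Lemma 5(c) then has two consequences. Any fixed set of profiles at positive distance from \(Z\) has probability at most \(Cm\), and any fixed ball in \(N\) has probability at least \(cm\).

The remaining ingredient is an upper bound for equilibria that are not attracting.

**Lemma 8** *Suppose that the game is regular and connected, and that \(\beta(z)\le d\). There are values \(q>\beta(z)\), arbitrarily close to \(\beta(z)\), such that for every \(k\),*
\[
\int_{\{|x-z|<\delta\}}(|x-z|+\varepsilon)^q\,d\pi\le C(m+\varepsilon^k).
\]

**Proof:** See Appendix.

**Proof of Theorem 7:** Fix \(k>\beta^*\). We claim that, for every \(z\),
\[
m\,\varepsilon^{-\gamma\beta(z)+o(1)}\le\pi(\varepsilon^\gamma\le|x-z|<\delta)\le(m+\varepsilon^k)\,\varepsilon^{-\gamma\beta(z)+o(1)}, \tag{4}
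\]
and that the bounds for \(\gamma=1\) also hold for \(\pi(|x-z|<\delta)\).

If \(z\) is attracting, apply Theorem 2 with a radius \(\delta'\le\delta\). A fixed annulus about \(z\) has probability of order \(m\), so taking \(r\) constant gives
\[
cm\,\varepsilon^{-q}\le\pi(|x-z|<\delta')\le Cm\,\varepsilon^{-q'} .
\]
Now take \(r=\varepsilon^\gamma\). Replacing \(\delta'\) by \(\delta\) adds at most \(Cm\). Since \(q\) and \(q'\) are arbitrarily close to \(\beta(z)\), the claim follows.

If \(z\) is not attracting, the upper bounds follow from Lemma 8. When \(\beta(z)=0\), the lower bound follows from Lemma 5(c). When \(0<\beta(z)\le d\), Lemma 4 supplies subsolutions with \(p<\alpha\le0\) and \(p\) arbitrarily close to \(\alpha\). Apply Lemma 6 with \(r\) a small constant and \(s=\max\{K,L\}\varepsilon^\gamma\). Its left side is at least \(cm\) by Lemma 5(c), which gives the lower bound in (4).

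Since total probability is one, the claim implies
\[
m\,\varepsilon^{-\beta^*+o(1)}\le1\le(m+\varepsilon^k)\,\varepsilon^{-\beta^*+o(1)} .
\]
Hence \(m=\varepsilon^{\beta^*+o(1)}\). Substitute this into the claim. ■

**Corollary A** *Under the hypotheses of Theorem 7, if \(\beta^*>0\), every limit of the long-run distribution of \(X_t\) as \(\varepsilon\to0\) is supported on the equilibria of index \(\beta^*\).*

This requires no equilibrium to be attracting. When \(0<\beta^*<d\), the tangent chain of every equilibrium moves away from it, and play nevertheless concentrates on equilibrium. This is the general form of GR's finding that an equilibrium can be unstable but "not too unstable."

**Corollary B** *Under the hypotheses of Theorem 7, for every \(k>0\),*
\[
\int\operatorname{dist}(x,Z)^k\,d\pi=\varepsilon^{\min\{k,\beta^*\}+o(1)} .
\]

**Proof:** For the lower bound use the third formula of the theorem, and the second with \(\gamma=1\) at an equilibrium of index \(\beta^*\).

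For the upper bound, fix an integer \(J\) and divide the distances at the points \(\varepsilon^{j/J}\), \(1\le j\le J\). The layer with lower endpoint \(\varepsilon^\gamma\) contributes at most
\[
\varepsilon^{(1-\gamma)\beta^*+\gamma k-k/J+o(1)},
\]
and distances below \(\varepsilon\) contribute at most \(\varepsilon^k\). Let \(J\to\infty\). ■

### 4.2 Generic Games

With vector actions, a player can move along an indifference surface, and such a move can be reversed. When the surfaces have enough dimensions, these moves typically lead everywhere.

**Theorem 9** *Let \(n\ge2\) and \(d\ge3\). Suppose that payoffs are \(C^\infty\) and that there are no imitators. Add to each \(u_i\) the term*
\[
x_i\cdot\Big(b_i+\sum_{j\ne i}M_{ij}x_j\Big).
\]
*For Lebesgue almost every \((b,M)\) at which all best replies are interior, the resulting game is regular and connected, and every index is finite.*

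**Proof:** See Appendix.

Theorem 7 therefore applies to almost all such games, however small the search window.

## 5 Discussion

### 5.1 One Experimenter

*The index.* Let \(n=d=1\) and \(u=-(x-b(y))^2\), so that \(B=b'(z)\). The tangent chain multiplies its position by independent factors, uniform between \(1\) and \(2B-1\). Hence \(\beta=\infty\) for \(0\le B<1\), and \(\beta=0\) for \(B>1\). For \(B<0\), put \(h=1-2B\). Then
\[
\exp\Lambda(p)=\frac{1+h^{p+1}}{(p+1)(1+h)},
\]
and \(\beta\) is the root other than \(1\) of
\[
1+h^\beta=\beta(1+h), \tag{5}
\]
with \(\beta=1\) if that root is double. The absolute value of the random factor is stochastically increasing in \(h\), so \(\beta\) strictly decreases as substitutes become stronger. The equilibrium is attracting if and only if \(h\log h<1+h\), that is, for \(B\) above about \(-1.296\).

*Volatility.* Take GR's linear best reply, with \(B<0\), on an interval centered at zero. This game is connected. Indeed, the closure of the set reachable from \(x\ne0\) is a nondegenerate interval containing zero, and it contains \(-hx'\) along with each of its points \(x'\) in a fixed neighborhood of zero. Corollary B gives the following values.

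| \(B\) | \(\beta\) | Exponent of \(\varepsilon\) in the mean squared deviation |
|---|---|---|
| \(-1/2\) | \(3\) | \(2\) |
| \(-1/\sqrt2\) | \(2\) | \(2\) |
| \(-1\) | \(\approx1.34\) | \(\approx1.34\) |
| \(-2\) | \(\approx0.62\) | \(\approx0.62\) |

For \(B<-1/\sqrt2\), the ratio of the mean squared deviation to the variance of the shocks tends to infinity. This happens well before the equilibrium ceases to be attracting. GR expected volatility to rise with \(|B|\), and (5) confirms this for the exponent. They also expected slow imitation to reduce volatility. Whatever its effect on constants, no fixed \(\lambda>0\) changes the exponent.

*Selection.* Now take \(S=[-2,2]\), \(a=4\), and
\[
b(y)=y-(y^2-1)(y-\tau),\qquad \tau=0.1 .
\]
The equilibria are \(-1\), \(\tau\), and \(1\), with slopes \(-1.2\), \(1.99\), and \(-0.8\).

To check connectedness, note that the better replies at \(x\) lie between \(x\) and \(r(x)=2b(x)-x\), and that
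\[
r(x)-1=(1-x)\,[\,2(x+1)(x-\tau)-1\,].
\]
The bracket is at least \(1.04\) for \(x\ge0.7\) and \(|\tau|\le0.1\). The closure of the set reachable from a nonequilibrium point is a nondegenerate interval containing \(1\) or \(-1\).

If it contains \(1\), iterating \(r\) shows that it contains \(0.7\) or \(1.3\). Since \(r(0.7)>1.3\) and \(r(1.3)<-0.3\), it contains \([-0.3,1.3]\), and therefore \(-1\). The mirror image of this argument applies at \(-1\). So the interval always contains \([-1.3,1.3]\).

The indices are \(\beta(1)\approx1.73\), \(\beta(-1)\approx1.09\), and \(\beta(\tau)=0\). Play concentrates at \(1\). Yet under the best-reply dynamic \(\dot y=b(y)-y\), it is \(-1\) that has the larger basin and the higher value of the potential \(\int^y(b(t)-t)\,dt\).

### 5.2 Limitations

Our results identify exponents and not constants, so they do not decide between equilibria with the same index. When \(\beta^*=0\), Theorem 7 does not say whether play concentrates on equilibrium. Boundary equilibria are not covered. Connectedness is a real restriction with scalar actions, and we have proved it generic only under the hypotheses of Theorem 9. Finally, full support of the shocks is used in Lemma 5(a), so GR's two-point shocks are not included.

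### 5.3 Related Literature

The behavioral rules, the device of observing only successful experiments, and the role of slow adjustment near equilibrium all come from GR; see also their addendum (Gale and Rosenthal 2001). Friedman and Mezzetti (2001) study random better replies in finite games. Dindoš and Mezzetti (2006) prove convergence for classes of aggregative games and give an example of nonconvergence. Our subject is the invariant distribution under small shocks.

In Foster and Young (1990), Kandori, Mailath, and Rob (1993), and Young (1993), selection depends on the cost of crossing basins of attraction. Under logit choice in potential games it depends on the height of the potential (Blume 1993). In our connected games neither matters, because the randomness of search persists away from equilibrium as the shocks vanish.

Power laws generated by random multiplication go back to Kesten (1973), and Benhabib and Dave (2014) obtain them from constant-gain learning. The function \(\Lambda\) is a version of the moment Lyapunov function (see Baxendale and Stroock 1988). The closest mathematical precedent is the work of Freidlin and Koralov (2021, 2024) on perturbed diffusions that degenerate on invariant surfaces. There, too, local spectral exponents determine polynomial time scales and the limiting distribution, and that general principle is theirs.

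Those results do not cover the present chain. It jumps, the identity of the mover depends on the state, its speed vanishes at equilibrium, and its directions need not communicate. Theorem 1, which says in game-theoretic terms when the exponent is finite, has no counterpart there.

Weighted potentials were introduced by Monderer and Shapley (1996). Ewerhart (2020) derives related restrictions on cross derivatives from the existence of an ordinal potential. Theorem 9 is a noncooperative analogue of the voting-cycle theorems of Schofield (1978) and McKelvey (1979), and its use of nonintegrability follows Schofield's idea.

## Appendix

### Three facts about the tangent chain

Write \((i_k,\xi_k)\) for the mover and the new action at step \(k\). Let \(\sigma\) be the first step by which every role has moved, and write \(w=w_p\).

**(T1)** We have \(|\hat X_1|\le C|x|\), and \(\xi_1\) has density at most \(C|x|^{-d}\). Hence, for \(p>-d\),
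\[
E_x|\xi_1|^p\le Cg,\qquad Pg\le Cg,\qquad Pw\le w+Cg .
\]

**(T2)** The ellipsoids \(\Gamma_i(x)\) have fixed shapes, and their centers and radii are Lipschitz in \(x\). So the laws of \((i_1,\xi_1)\) from \(x\) and \(x'\) differ in total variation by at most \(C\min\{1,|x-x'|/|x|\}\).

Couple two chains so that they make the same moves for as long as possible. While they do, the distance between them does not increase. In particular, the law of the first \(k\) moves is continuous in \(x\) in total variation. On \(\{\sigma\le k\}\), those moves alone determine \(\hat X_k\).

**(T3)** There is \(c>0\) such that \(\Pr_x(\sigma=n)\ge c\) for all \(x\neq0\).

Some role can move from \(x\), since \(I-B\) is invertible. Suppose that the roles in a proper subset \(J\) can each move once, in a given order. Their possible new actions form a nonempty open set. Choose \(i\notin J\) and \(j\in J\) with \(B_{ij}\ne0\). The gap \(x_i-(Bx)_i\) does not vanish identically on that set, so \(i\) can move next. By induction \(\Pr_x(\sigma=n)>0\). Uniformity follows from (T2) and compactness of the unit sphere.

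### Proof of Lemma 3

Payoffs are strongly concave and their own gradients vanish at the equilibrium. So an adopted action satisfies
\[
|\xi-x_i|\le C(|x|+\ell+\varepsilon|\zeta|). \tag{6}
\]
Since \(\zeta\) has all moments,
\[
\sum_i\int|\xi|^t\kappa_i(\xi)\,d\xi\le C_t\rho^{t+d}\qquad(t>-d). \tag{7}
\]

(a) After a failure, \(\Theta\) is multiplied by at most \(1-\lambda'=(1-\lambda)^{\min\{d,q\}}\). After a success, the new lag is at most \(|\xi|+\rho\). The new value of \(|x|^p\) is at most \(|\xi|^p\) if \(p<0\), and at most \((|\xi|+\rho)^p\) if \(p>0\). By (7), successes contribute at most \(C\rho^{q+d}\).

(b) We first show that
\[
e=o(|x|^q)\qquad\text{as }|x|+(\ell+\varepsilon)/|x|\to0. \tag{8}
\]
Pass to a subsequence along which \(x/|x|\to\bar x\), and substitute \(\xi=|x|\xi'\). For each \(\zeta\), the payoff gain divided by \(|x|^2\) converges to
\[
\tfrac12\big(|\bar x_i-(B\bar x)_i|_i^2-|\xi'-(B\bar x)_i|_i^2\big),
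\]
which is nonzero for almost every \(\xi'\). Dominated convergence, justified by (6), gives (8).

Choose \(\ell_0\), independently of \(M\), \(\eta\), and \(\theta\), so that (a) implies
\[
\Delta\Theta\le-\lambda'\Theta/2+C(|x|+\varepsilon)^{q+d}\qquad\text{for }\ell\le\ell_0 .
\]
By (8), there is \(K\ge1\) such that \(Me\le\eta|x|^q/2\) when \(|x|\le1/K\) and \(\ell,\varepsilon\le|x|/K\).

In general, (7) gives \(e\le C(\rho^q+\rho^d|x|^p)\). If \(\varepsilon\le|x|/K<\ell\), this is at most \(C'\Theta\). If \(p>0\) and \(|x|<K\varepsilon\), it is at most \(C'(\Theta+\varepsilon^q)\). Take \(\theta\ge2MC'/\lambda'\). Then take \(\delta\le1/K\) so small that \(\theta C(2|x|)^{q+d}\le\eta|x|^q/2\) for \(|x|\le\delta\). ■

### Proof of Lemma 4

(a) We find a Banach space of homogeneous functions on which \(P\) has essential spectral radius less than \(\exp\Lambda(p)\), and then solve a resolvent equation in it.

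*Step 1. The case \(p>0\).* Put \(t=\min\{p,1\}\). Use the functions that are \(t\)-Hölder on the unit sphere, with Hölder norm \(\|f\|\) and supremum norm \(\|f\|_\infty\) there. Such functions satisfy
\[
|f(x)-f(x')|\le C\|f\|\,|x-x'|^t(|x|+|x'|)^{p-t}.
\]
Start the coupling of (T2) from unit vectors at distance \(h\). Given the past, it fails at step \(j+1\) with probability at most \(Ch^t(|\hat X_j|+h)^{-t}\). In that event both chains have norm at most \(C_k(|\hat X_j|+h)\) at step \(k\). Summing over \(j<k\), and adding the event that the coupling holds throughout, gives
\[
\|P^kf\|\le C\Big(1+\sup_{|x|=1}E_x|\hat X_k|^{p-t}\Big)\|f\|+C_k\|f\|_\infty .
\]
We now use the theorem of Hennion (1993). If the unit ball is relatively compact in a weaker norm \(\|\cdot\|_\infty\), and \(\|P^kf\|\le a_k\|f\|+C_k\|f\|_\infty\), then the essential spectral radius is at most \(\liminf a_k^{1/k}\). Here the bound is \(\max\{1,\exp\Lambda(p-t)\}\). By convexity this is less than \(\exp\Lambda(p)\).

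*Step 2. The case \(p<0\).* Use the functions that are continuous off the faces and have finite norm \(\sup|f|/w\). Split \(P^k=\mathcal K_k+\mathcal N_k\) according to the events \(\{\sigma\le k\}\) and \(\{\sigma>k\}\).

On \(\{\sigma\le k\}\) we have \(w(\hat X_k)\le\sum_{j\le k}|\xi_j|^p\). These sums are uniformly integrable over unit starting points, by (T1) with an exponent in \((-d,p)\). By (T2), \(\mathcal K_k\) maps the unit ball to a bounded equicontinuous family on the sphere. So \(\mathcal K_k\) is compact.

On \(\{\sigma>j\}\) some role has not moved, so \(|\hat X_j|^p\le w(x)\). Therefore
\[
\mathcal N_kw(x)\le w(x)+\sum_{j<k}E_x\big[|\xi_{j+1}|^p;\ \sigma>j\big]\le(1+Ck)\,w(x).
\]
The essential spectral radius is thus at most one.

*Step 3. The subsolution.* Outside the essential spectral radius the spectrum is discrete. We can therefore choose \(\tau\in(1,\exp\Lambda(p))\) outside the spectrum. Solve
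\[
PF-\tau F=\tilde w,
\]
where \(\tilde w=g\) if \(p>0\) and \(\tilde w=w\) if \(p<0\). If \(F\le0\) everywhere, then \(cw\le-F\le Cw\) and \(P(-F)\le\tau(-F)\). This would give \(\exp\Lambda(p)\le\tau\). So \(F\) is positive on some ball.

Put \(W=F_+\), with \(W=0\) on the faces if \(p<0\). Then \(PW\ge W+g\) wherever \(W>0\).

It remains to show that \(W\le Cg\) when \(p<0\). If \(W\le Aw+Cg\), then (T1) gives
\[
\tau F\le PW-w\le(A-1)w+C'g,
\]
so \(W\le(A-1)_+w+C'g\). Finitely many repetitions remove the term in \(w\).

(b) For complex \(p\) with \(\operatorname{Re}p>-d\), define an operator on the continuous functions on the unit sphere by
\[
P_p\phi(x)=E_x\big[|\hat X_1|^p\phi(\hat X_1/|\hat X_1|)\big].
\]
Split \(P_p^n=\mathcal K(p)+\mathcal N(p)\) according to \(\{\sigma=n\}\) and \(\{\sigma>n\}\). Both parts are analytic in \(p\), and \(\mathcal K(p)\) is compact as in Step 2. By (T1), (T3), and Hölder's inequality, \(\|\mathcal N(p)\|\le1-c\) in a strip about the imaginary axis.

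On \(\{\sigma=n\}\), \(\hat X_n\) has a density. By (T2), these densities form a compact subset of \(L^1\) as \(x\) ranges over the sphere. The Riemann–Lebesgue lemma in the variable \(\log|\hat X_n|\) therefore gives \(\|\mathcal K(p)\|\to0\) as \(p\to\infty\) along the imaginary axis.

The analytic Fredholm theorem (Reed and Simon 1980, Theorem VI.14, in its Banach-space form) states the following. If \(A(p)\) is an analytic family of compact operators on a connected domain, and \(I-A(p)\) is invertible somewhere, then it is invertible outside a discrete set. Apply this to \(A=(I-\mathcal N)^{-1}\mathcal K\). Outside a discrete subset of the strip, \(I-P_p^n\) is invertible, and hence so is \(I-P_p\). For such real \(p\) we obtain a continuous homogeneous \(V\) with \(PV=V-g\).

Suppose that \(V\ge0\). Then \(g\le V\le Cg\), so \(P^kg\le C(1-c)^kg\). If \(p>0\), this says that \(\Lambda(p)<0\). If \(p<0\), the same conclusion follows by iterating \(P^nw\le(1-c)w+Cg\), which holds by (T1) and (T3). Both contradict \(\alpha=0\). So \(V\) is negative somewhere, and \((-V)_+\) is a subsolution. ■

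### Proof of Lemma 5

We begin with a counting argument. Let \(r\ge\varepsilon\) be small. Suppose that, from a given profile of norm \(O(r)\), prescribed roles can move successively into \(rD_1,\dots,rD_k\), where the \(D_j\) are fixed balls in \(\mathbb R^d\). Suppose also that each of these moves has density at least \(c\) whenever \(\ell\le hr\), where \(h\le1\) is fixed.

Consider \(t=\lceil r^{-d}\rceil\) periods. After \(T=O(\log(1/r))\) consecutive failures we have \(\ell\le hr\), whatever the initial lag. By (7), the success probability after \(j\) consecutive failures is at most
\[
\min\{1/2,\ C(r+(1-\lambda)^j)^d\}.
\]
The sum of these numbers over \(j\le t\) is bounded. So any run of at most \(t\) failures has probability bounded away from zero.

There are at least \(ct^k\) ways to choose \(k\) dates separated from one another, and from both ends, by more than \(T\). For each choice, the prescribed moves occur at those dates, with no other successes, with probability at least \(cr^{dk}\). These events are disjoint. Hence, with probability bounded away from zero, at date \(t\) exactly the prescribed moves have occurred and \(\ell\le r\). Invariance of \(\pi\) turns this into an inequality of the required form.

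(a) Take \(r=\varepsilon\), and let roles \(1,\dots,n\) move into balls whose product lies in \(D\). The payoff gradients involved are \(O(\varepsilon)\). So a move in the unit direction \(\omega\) is adopted if \(\zeta\cdot\omega>C\). By full support, the probability of this is bounded below uniformly in \(\omega\).

(b) From each point with \(1\le|x|\le2\), (T3) gives a path of strict improvements in the quadratic game that ends off the faces. The inequalities remain strict near this path. They also hold at scale \(r\) in the true game when \(|\zeta|\le1\) and \(r\), \(\ell/r\), and \(\varepsilon/r\) are small. Cover \(\{1\le|x|\le2\}\) by finitely many of the resulting neighborhoods.

(c) From each point of the compact set \(\{\operatorname{dist}(x,Z)\ge\delta\}\), choose a better-reply path into \(D\). Its inequalities remain strict for nearby actions, small lags, small \(\varepsilon\), and \(|\zeta|\le1\). Insert a fixed, sufficiently large number of failures before each move and at the end. The resulting event has probability bounded away from zero. Again use a finite cover. ■

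### Proof of Lemma 6

Choose a closed ball \(D\) not containing zero, and \(c_1>0\), such that \(W\ge2c_1\) on \(D\). Take \(L\) so large that \(D\subset\{1/L<|x|<L\}\). Let
\[
A=\{|x|<Ls\}\ \text{ if }p>0,\qquad A=\{|x|>s/L\}\ \text{ if }p<0,
\]
and put
\[
f=(W-c_1r^p)_+\mathbf 1_A,\qquad G=(f-\theta\Theta)_+ .
\]
Both functions are bounded, and \(0\le f\le Cg\) uniformly in \(r\) and \(s\).

If \(p>0\) and \(|x|\le s\), then \(P(W\mathbf 1_{A^c})=0\) for large \(L\). If \(p<0\) and \(|x|\ge s\), then
\[
P(W\mathbf 1_{A^c})\le C|x|^{-d}\int_{|\xi|\le s/L}|\xi|^p\,d\xi\le CL^{-q}g\le g/2
\]
for large \(L\). Since \(f\ge W-c_1r^p-W\mathbf 1_{A^c}\), in both cases \(Pf\ge f+g/2\) wherever \(f>0\).

Every other point at which \(f>0\) lies in the shell \(\{s/L\le|x|\le Ls\}\). There \(R(Pf-f)\ge-Rf\ge-Cs^q\).

Where \(G>0\) we have \(\theta\ell^d<C\), so \(\ell\le\ell_0\) if \(\theta\) is large. We also have \(c\min\{r,s\}\le|x|\le C\max\{r,s\}\) there. Thus Lemma 3(b) applies on \(\{G>0\}\) when \(r,s\in[K\varepsilon,\delta]\), for suitable \(K\) and \(\delta\).

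On \(\{G>0\}\) we have \(\Delta G\ge\Delta f-\theta\Delta\Theta\), and elsewhere \(\Delta G\ge0\). With (2), this gives
\[
\Delta G\ge c|x|^q\mathbf 1_{\{G>0\}}-Cs^q\mathbf 1_{\{s/L\le|x|\le Ls\}} .
\]
If \(x\in rD\) and \(\ell\le r\), then \(f\ge c_1r^p\) and \(\Theta\le Cr^{p+d}\). So \(G>0\) there, provided that \(\delta\) is small. Now apply (1). ■

### Proof of Lemma 8

Choose \(\delta_0>0\) such that the actions of any role at distinct equilibria are more than \(3\delta_0\) apart. Write \(\bar m=m+\varepsilon^k\) and
\[
\mathcal O=\{\operatorname{dist}(x,Z)\ge\delta_1\ \text{ or }\ \ell\ge\delta_1\},
\]
where \(\delta_1\) is any sufficiently small constant. By (6), a step of length at least \(\delta_0\) from a state outside \(\mathcal O\) requires \(|\zeta|\ge c/\varepsilon\). It therefore has probability \(O(\varepsilon^k)\).

*Step 1. \(\pi(\mathcal O)\le C\bar m\).* Choose \(T\) with \((1-\lambda)^T\operatorname{diam}S<\delta_1/2\), and let \(\delta_2<\delta_1/4\). If \(X\) stays within \(\delta_2\) of one equilibrium from date \(t-T\) to date \(t\), then \(\ell_t<\delta_1\).

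A direct jump between two such neighborhoods has probability at most \(C\delta_2^d\) from any state, and probability \(O(\varepsilon^k)\) if \(\ell<\delta_1\). By stationarity,
\[
\pi(\ell\ge\delta_1)\le(T+1)\,\pi(\operatorname{dist}(x,Z)\ge\delta_2)+CT\delta_2^d\,\pi(\ell\ge\delta_1)+O(\varepsilon^k).
\]
Take \(\delta_2\) so small that \(CT\delta_2^d\le1/2\), and use Lemma 5(c).

From now on \(z=0\).

*Step 2. The case \(\alpha=0\).* Take a small \(p>0\) and \(V\) from Lemma 4(b), and put
\[
G=(V+\theta\Theta)\mathbf 1_{\{|x|<\delta_0\}} .
\]
By (2) and Lemma 3, for suitable \(\theta\) and \(\delta'\),
\[
\Delta G\le-c|x|^q+C\varepsilon^q\mathbf 1_{\{|x|<K\varepsilon\}}\qquad\text{if }|x|\le\delta',\ \ell\le\ell_0 .
\]
Take \(\delta_1\le\min\{\delta',\ell_0\}\). At the remaining states, \(\Delta G\le C\) on \(\mathcal O\) and \(\Delta G\le C\varepsilon^k\) off \(\mathcal O\). By (1) and Step 1,
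\[
\int_{\{|x|<\delta\}}|x|^q\,d\pi\le C\varepsilon^q\pi(|x|<K\varepsilon)+C\bar m .
\]
A subsolution of degree \(p\) also exists. So (3), with \(s\) a small constant, gives \(\varepsilon^q\pi(|x|<K\varepsilon)\le Cm\). These two bounds prove the lemma in this case.

*Step 3. A test function for \(\alpha<p<0\).* For \(M>0\) define the continuous homogeneous function
\[
\psi_M(x)=E_x\big[\,|\xi_1|^p-\min\{|x_{i_1}|^p,M|x|^p\}\big].
\]
Off the faces, \(Pw-w\le\psi_M\). We claim that, for some \(M\) and some continuous homogeneous \(f\),
\[
Pf-f+\psi_M\le-cg. \tag{9}
\]

Let \(\mathcal I\) be the compact set of probability measures \(\nu\) on the unit sphere such that \(\nu(Pf)=\nu(f)\) for all continuous homogeneous \(f\). This identity extends to nonnegative measurable homogeneous functions. Put \(\chi(x)=E_x|x_{i_1}|^p\in[0,\infty]\). Counting the first move of each role, (T3) gives
\[
cw\le\sum_{j<n}P^j\chi .
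\]
If some \(\nu\in\mathcal I\) had \(\nu(\chi)<\infty\), we would have \(0<\nu(w)=\nu(P^jw)<\infty\) for all \(j\). This contradicts \(\Lambda(p)<0\).

Hence \(\nu(\psi_M)\downarrow-\infty\) for every \(\nu\in\mathcal I\). By compactness, one \(M\) makes \(\nu(\psi_M)<0\) throughout \(\mathcal I\). If no function \(\psi_M+Pf-f\) were strictly negative on the sphere, the Hahn–Banach theorem would produce \(\nu\in\mathcal I\) with \(\nu(\psi_M)\ge0\). This proves (9).

Off the faces, \(V=f+w\) satisfies \(PV\le V-cg\) and \(|V|\le Cw\). Since \(\Lambda(p)<0\), we have \(P^jV\to0\). It follows that \(V\ge c_2g\) for some \(c_2>0\).

*Step 4. The case \(\alpha<0\).* With \(p\) and \(f\) as in Step 3, put
\[
U=(f+\theta\Theta)\mathbf 1_{\{|x|<\delta_0\}}+\sum_i\max\{|x_i|^p,\delta_0^p\},
\]
with \(U=\infty\) on the faces. Let \(G=\min\{U,b\}\), where \(b=c_2(K\varepsilon)^p\). Where \(U\ge b\) we have \(\Delta G\le0\). Where \(U<b\) we have \(|x|>K\varepsilon\) and \(\Delta G\le\Delta U\). We bound \(\Delta U\) there in three regions.

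*Region A: \(|x|\le\delta'\) and \(\ell\le\ell_0\), with \(\delta'\) small.* When \(i\) adopts \(\xi\), the sum in \(U\) changes by at most
\[
\max\{|\xi|^p,\delta_0^p\}-\min\{|x_i|^p,M|x|^p\}.
\]
This expression is \(O(|\xi|^p+|x|^p)\), and \(|\xi|<\delta_0\) on \(\Gamma_i(x)\). So the sum has drift at most \(R\psi_M+Ce\). By (2), (9), and Lemma 3, we can choose \(\theta\), \(K\), and \(\delta'\) so that \(\Delta U\le-c|x|^q\).

*Region B: the other states with \(|x|<\delta_0\).* By (7) and Lemma 3(a),
\[
\Delta U\le C(1+\theta)+C|x|^p-\theta\lambda'\ell^d|x|^p .
\]
This is bounded above if \(|x|>\delta'\). It is also bounded above if \(\ell>\ell_0\), provided that \(\theta\) was chosen large enough.

*Region C: \(|x|\ge\delta_0\).* Here \(U\) can increase only if the adopted action has \(|\xi|<\delta_0\), and then by at most \(C|\xi|^p\). Thus \(\Delta U\le C\). Off \(\mathcal O\), such a move requires \(|\zeta|\ge c/\varepsilon\), so \(\Delta U\le C\varepsilon^k\).

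Taking \(\delta_1\le\min\{\delta',\ell_0\}\), we obtain from (1) and Step 1
\[
\int_{\{U<b,\ |x|\le\delta',\ \ell\le\ell_0\}}|x|^q\,d\pi\le C\bar m .
\]
Let \(D\) be compact and disjoint from the faces. On \(\{x\in rD,\ \ell\le r\}\) we have \(U\le Cr^p\). This set therefore lies in the domain of integration for \(K'\varepsilon\le r\le\delta''\), with suitable \(K'\) and \(\delta''\).

Sum Lemma 5(b), multiplied by \(r^q\), over dyadic \(r\) in this range. The sets \(rD\) have bounded overlap, so the sum is at most \(C\bar m\). Lemma 5(a), applied to a sufficiently large multiple of a closed ball disjoint from the faces, gives \(\varepsilon^q\pi(|x|<2K'\varepsilon)\le C\bar m\). The remaining annulus \(\{\delta''\le|x|<\delta\}\) has probability at most \(Cm\). ■

### Proof of Theorem 9

The perturbed gradient is \(v(x)=v^0(x)+b+Mx\), where \(M\) has zero diagonal blocks. We use the parametric transversality theorem in the following form. If a smooth family of maps is a submersion in its parameters, then for almost every parameter the preimage of a given submanifold of codimension \(k\) is a submanifold of codimension \(k\). It is empty if \(k\) exceeds the dimension of the domain.

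*Step 1. Regularity and finite indices.* For fixed \(x\), the off-diagonal blocks of \(Dv(x)\) vary freely with \(M\). For almost every \(M\), the matrix \(Dv(x)\) is invertible, its off-diagonal blocks are nonzero, and \(D_2v_1\) and \((D_1v_2)^\top\) are linearly independent.

The exceptional pairs \((x,M)\) form a null set. Its image under the smooth map \((x,M)\mapsto(-v^0(x)-Mx,\,M)\), between spaces of equal dimension, is also null. For parameters outside that image, every interior equilibrium is regular and, by Theorem 1, has finite index.

Best replies are unique, so distinct equilibria \(x,x'\) satisfy \(x_{-i}\ne x'_{-i}\) for all \(i\). On such pairs, \((v(x),v(x'))\) is a submersion in \((b,M)\). The pairs with \(x_j=x'_j\) have dimension \(2nd-d<2nd\). For almost every parameter, none of them is a pair of equilibria. Hence the game is regular.

*Step 2. Reversible moves.* Let \(\Omega\) be the set of interior profiles at which every \(v_i\) is nonzero and, for all \(i\ne j\), the bilinear forms
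\[
(\xi,\xi')\mapsto\xi\cdot D_jv_i\,\xi',\qquad(\xi,\xi')\mapsto\xi'\cdot D_iv_j\,\xi \tag{10}
\]
are linearly independent on \(v_i^\perp\times v_j^\perp\).

The map \(x\mapsto(v(x),(D_jv_i(x))_{i\ne j})\) is a submersion in \((b,M)\). The condition \(v_i=0\) has codimension \(d\ge3\), and dependence in (10) has codimension \((d-1)^2-1\ge3\). For almost every parameter, the complement of \(\Omega\) in \(\operatorname{int}S\) is therefore a relatively closed, finite union of submanifolds of codimension at least three. So \(\Omega\) is open, dense, and connected.

On \(\Omega\), consider the smooth vector fields that move only one block \(i\) and are orthogonal to \(v_i\). They span the common kernel of the \(n\) independent forms \(\omega_i=v_i\cdot dx_i\). For two such fields \(\xi\) and \(\xi'\), in blocks \(i\ne j\),
\[
\omega_i([\xi,\xi'])=\xi\cdot D_jv_i\,\xi',\qquad
\omega_j([\xi,\xi'])=-\xi'\cdot D_iv_j\,\xi,
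\]
and the other forms vanish on the bracket. By the independence in (10), the fields and their brackets span \(\mathbb R^{nd}\) at every point.

Chow's (1939) theorem says that, under this condition, any two points of a connected manifold are joined by finitely many forward or backward integral curves of the fields. Along each such curve one player moves, and his payoff is constant.

*Step 3. Better-reply paths.* Fix \(x\notin Z\), and let \(\mathcal R\) be the closure of the set reachable from \(x\). Strict improvement is an open condition, so \(\mathcal R\) is closed under better replies. By strict concavity, it is also closed under payoff-preserving interior moves of length less than \(a\). By Step 2, if \(\mathcal R\) meets \(\Omega\), then \(\mathcal R=S\). It is therefore enough to show that \(\mathcal R\) has an interior point.

Choose a maximal set \(J\) of players such that \(\mathcal R\) contains a set \(\mathcal U\times\{\bar x_{-J}\}\), with \(\mathcal U\) nonempty and open in \(\mathbb R^{|J|d}\). Since \(x\notin Z\), the set \(J\) is nonempty. Suppose that it omits some player.

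By maximality, no \(i\notin J\) has a better reply anywhere on this set. So \(\bar x_i\) is a best reply, hence interior, and \(v_i=0\) throughout the set. Thus \(v_i=0\) and \(D_jv_i=0\) for all \(i\notin J\) and \(j\in J\). These conditions have codimension
\[
(n-|J|)\,d+|J|\,(n-|J|)\,d^2>nd .
\]
For almost every parameter they hold nowhere. Hence \(J\) contains every player, and the game is connected. ■
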